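# A Lyapunov proof of the regret bound for online gradient control of constrained linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonhoff and Müller showed that a controller based on online gradient descent keeps a linear system within its state and input constraints, with dynamic regret at most linear in the path length of the optimal setpoints. We give a short proof of their theorem for the same algorithm and the full range of step sizes. The distance of the controller's current plan from the setpoint, plus two terminal terms, decreases in each step by at least the tracking error. One telescoping sum then yields the regret bound. The closed loop is never unrolled, no prediction error is estimated, and the constants grow only linearly with the prediction horizon.

## I. INTRODUCTION

In online convex optimization (OCO), a decision must be made before its cost is known [1]. Dynamic regret compares the accumulated cost with that of a time-varying benchmark. For smooth, strongly convex costs, online gradient descent (OGD) has dynamic regret at most linear in the distance travelled by the minimizers, called the path length [2]. Bounds of this type were carried over to unconstrained linear systems in [3], [4].

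Nonhoff and Müller [5] obtained such a bound while enforcing state and input constraints at all times. Their controller stores a plan of $\mu$ inputs, shifts it at each step, and mixes it with a feasible auxiliary plan. Their proof expands the planned and applied inputs in products of the mixing weights. It then combines five cumulative estimates, the central one comparing predicted states with the states reached $\mu$ steps later. Subsequent work treats disturbances [6] and reference governors [7], [8]. Those results concern other algorithms, and the streamlined analysis in [8] again chains cumulative estimates and unrolls the dynamics. We know of no other proof of the theorem in [5].

The proof given here compares only two consecutive plans, each viewed as a list of state-input pairs. The shift deletes the pair just applied and appends a new one. The mixing moves every pair by at most a multiple of the mixing weight. Both the error of the new pair and the mixing weight are controlled by the errors of the two gradient iterates, so two terminal terms pay for them. The same description of the update gives constraint satisfaction.

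The tools are classical. The cost of a shifted plan is the standard Lyapunov function of model predictive control, also for suboptimal plans [9], [10]. Lyapunov functions that include an optimizer's error appear in [11]. Charging the motion of a comparator to a potential goes back at least to [1]; see [12] for potential-function proofs in general and [13] for the connection between stability and dynamic regret. Our contribution is a potential that reduces the theorem of [5] to a one-step inequality.

Sections II and III recall the problem and the algorithm. Section IV states the theorem and compares the two proofs, Section V gives an example, and Section VI concludes. The Appendix contains the complete proof.

*Notation:* We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces, and $\Pi_{\mathcal S}$ for the Euclidean projection onto a closed convex set $\mathcal S$. A function is $l$-smooth if its gradient is $l$-Lipschitz.

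## II. SETTING

We adopt the setting of [5]. The system

$$x_{t+1}=Ax_t+Bu_t,\qquad x_t\in\mathbb R^n,\ u_t\in\mathbb R^m, \tag{1}$$

must satisfy $(x_t,u_t)\in\mathcal Z:=\mathcal X\times\mathcal U$ for $t=0,\dots,T$. The cost function $L_t$ becomes known once $u_t$ has been chosen.

**Assumption 1.** The sets $\mathcal X$ and $\mathcal U$ are compact convex polytopes, each containing a neighborhood of the origin.

**Assumption 2.** Each cost splits as $L_t(x,u)=f_t^x(x)+f_t^u(u)$. Here $f_t^x$ is $\alpha_x$-strongly convex and $l_x$-smooth, and $f_t^u$ is $\alpha_u$-strongly convex and $l_u$-smooth.

Let $D_x,D_u$ be the diameters of $\mathcal X,\mathcal U$, and let $L_x,L_u>0$ be Lipschitz constants of $f_t^x,f_t^u$ on these sets. Denote the minimizer of $L_t$ over $\mathcal Z$ by $\zeta_t=(\theta_t,\eta_t)$. For a fixed $\delta>0$, put

$$\bar{\mathcal X}=\{x: x+\delta r\in\mathcal X \text{ whenever }\|r\|\le 1\}.$$

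This is a closed convex subset of $\mathcal X$.

**Assumption 3.** Every minimizer satisfies $\theta_t\in\bar{\mathcal X}$ and $\theta_t=A\theta_t+B\eta_t$.

**Assumption 4.** System (1) is controllable, and $(l_x-\alpha_x)\|A\|<l_x+\alpha_x$.

A *plan* is an input sequence $\mathbf w=(w^{(1)},\dots,w^{(\mu)})$. Applied from $y^{(1)}=x$, it generates the states $y^{(k+1)}=Ay^{(k)}+Bw^{(k)}$. Its *pairs* are $(y^{(k)},w^{(k)})$ for $k=1,\dots,\mu$, and its *endpoint* is $\phi(x,\mathbf w)=y^{(\mu+1)}$. For fixed $x$, the pairs and the endpoint are affine in $\mathbf w$. The plan is *feasible from $x$* if its pairs lie in $\mathcal Z$ and its endpoint lies in $\mathcal X$.

**Assumption 5.** The horizon $\mu\ge1$ is such that, for all $x,y\in\mathcal X$, some plan is feasible from $x$ and has endpoint $y$.

Let $(x_t^*,u_t^*)$ be the trajectory of (1) in $\mathcal Z$ with the least total cost in hindsight. The dynamic regret is

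$$\mathcal R=\sum_{t=0}^T\big(L_t(x_t,u_t)-L_t(x_t^*,u_t^*)\big). \tag{2}$$

**Remark 6.** We make explicit three conventions on which the proof in [5] also relies. Step sizes are positive. The constants $L_x,L_u$ do not depend on $t$. Finally, the algorithm evaluates $\nabla f_t^x$ at predicted states that may lie outside $\mathcal X$, so Assumption 2 on $f_t^x$ is understood to hold on a convex set containing $\mathcal X$ and these states. Section V shows that the last convention cannot be omitted.

## III. ALGORITHM

The controller of [5] reads as follows in our notation.

---

**Algorithm 1** (Nonhoff and Müller [5])

Start from $v_0\in\mathcal U$ and a plan $\hat{\mathbf u}_0$. At each time $t\ge1$, compute

$$v_t=\Pi_{\mathcal U}\big(v_{t-1}-\gamma_u\nabla f^u_{t-1}(v_{t-1})\big), \tag{3}$$

$$\hat{\mathbf v}_t=\big(\hat u_{t-1}^{(2)},\dots,\hat u_{t-1}^{(\mu)},v_t\big),\qquad \hat x_{t+\mu}=\phi(x_t,\hat{\mathbf v}_t), \tag{4}$$

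$$x^\pi_{t+\mu}=\Pi_{\bar{\mathcal X}}\big(\hat x_{t+\mu}-\gamma_x\nabla f^x_{t-1}(\hat x_{t+\mu})\big), \tag{5}$$

$$d_t=\|x^\pi_{t+\mu}-\hat x_{t+\mu}\|,\qquad \alpha_t=\frac{d_t}{d_t+\delta}. \tag{6}$$

If $d_t=0$, set $\hat{\mathbf u}_t=\hat{\mathbf v}_t$. Otherwise, choose any plan $\mathbf g_t$ that is feasible from $x_t$ and satisfies

$$\phi(x_t,\mathbf g_t)=x^\pi_{t+\mu}+\frac{\delta}{d_t}\big(x^\pi_{t+\mu}-\hat x_{t+\mu}\big), \tag{7}$$

and set

$$\hat{\mathbf u}_t=(1-\alpha_t)\hat{\mathbf v}_t+\alpha_t\mathbf g_t. \tag{8}$$

At each time $t\ge0$, apply $u_t=\hat u_t^{(1)}$.

---

The point in (7) is at distance $\delta$ from $x^\pi_{t+\mu}\in\bar{\mathcal X}$ and therefore lies in $\mathcal X$. By Assumption 5, $\mathbf g_t$ exists whenever $x_t\in\mathcal X$.

## IV. REGRET ANALYSIS

The following is [5, Theorem 7]. As there, the path length starts from the initialization, that is, $\theta_{-1}=\phi(x_0,\hat{\mathbf u}_0)$ and $\eta_{-1}=v_0$. Any other fixed choice affects only $C_0$.

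**Theorem 7.** *Suppose that Assumptions 1–5 hold, that $x_0\in\mathcal X$ and $v_0\in\mathcal U$, and that $\hat{\mathbf u}_0$ is feasible from $x_0$. Let the step sizes satisfy*

$$\gamma_u\le\frac{2}{l_u+\alpha_u},\qquad \frac{\|A\|-1}{\|A\|\alpha_x}<\gamma_x\le\frac{2}{l_x+\alpha_x}.$$

*Then Algorithm 1 is well defined, $(x_t,u_t)\in\mathcal X\times\mathcal U$ for $t=0,\dots,T$, and*

$$\mathcal R\le C_0+C_\theta\sum_{t=0}^T\|\theta_t-\theta_{t-1}\|+C_\eta\sum_{t=0}^T\|\eta_t-\eta_{t-1}\|,$$

*where $C_0,C_\theta,C_\eta>0$ do not depend on $T$.*

The proof in the Appendix gives explicit constants. Put $\kappa_x=1-\alpha_x\gamma_x$ and $\kappa_u=1-\alpha_u\gamma_u$. The step size conditions imply $\kappa_x,\kappa_u\in[0,1)$ and $\kappa_x\|A\|<1$. With $D=L_xD_x+L_uD_u$, the numbers

$$c=\frac{(1+\kappa_x)\mu D}{\delta},\qquad a=\frac{L_x+c\|A\|}{1-\kappa_x\|A\|},\qquad b=\frac{\kappa_u\big(L_u+(c+\kappa_xa)\|B\|\big)}{1-\kappa_u} \tag{9}$$

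are therefore nonnegative. The theorem holds with

$$C_0=\mu D,\qquad C_\theta=\mu L_x+a,\qquad C_\eta=\mu L_u+b. \tag{10}$$

With the other data fixed, these constants are affine in $\mu$. The path length coefficients in [5] contain terms proportional to $\mu(2\mu-1)\|S_c\|$, where $S_c=(B\ \ AB\ \cdots\ A^{\mu-1}B)$. Our $C_0$ exceeds the one in [5] by $\mu L_uD_u$, which pays for the inputs of the initial plan.

**Remark 8.** We share with [5] the gradient contraction and the two endpoint identities [5, (13)–(15)], their immediate one-step consequences, and the convexity argument for feasibility sketched there. All of these are proved below. We need neither the product expansions [5, (12), (16), (17)], nor the cumulative estimates [5, (18)–(21)], nor the prediction error bound [5, Lemma 8]. The last of these disappears because the potential contains the planned *states*, the first of which is the true state.

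## V. EXAMPLE

Simulations of Algorithm 1 are reported in [5]. Here we consider a case that can be computed by hand:

$$x_{t+1}=2x_t+u_t,\qquad \mathcal X=[-1,1],\qquad \mathcal U=[-3,3],\qquad \delta=\tfrac14.$$

Assumption 5 holds for every $\mu\ge1$. Take $L_t(x,u)=\frac12(x-\theta_t)^2+\frac12(u+\theta_t)^2$ with $|\theta_t|\le\frac34$, and $\gamma_x=\gamma_u=1$. With $L_x=2$ and $L_u=4$, formula (10) gives $C_0=28\mu$, $C_\theta=226\mu+2$ and $C_\eta=4\mu$. In comparison, $\|S_c\|\ge2^{\mu-1}$.

The same system explains the last convention in Remark 6. Let $\mu=1$ and $\theta_t=0$ for $t\ge0$, and alter $f_t^x$ outside $\mathcal X$ so that its derivative vanishes at $\frac32$. Start from $x_0=\frac34$, $\hat u_0^{(1)}=-\frac34$ and $v_0=0$. Every step then gives $v_t=0$, $\hat x_{t+1}=\frac32$ and $x_{t+1}=x^\pi_{t+1}=\frac34$. The regret grows linearly in $T$, although the setpoint never moves.

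## VI. CONCLUSION

Both guarantees of Nonhoff and Müller follow from a single step of their algorithm. The update preserves feasibility by convexity, and it decreases a potential that is Lipschitz in the setpoint. The argument uses only compactness and convexity of the constraint sets and their nonempty interiors, so they need not be polytopes. Assumption 4 serves only to make the range of step sizes nonempty. A natural next question is whether similar potentials shorten the analyses in [6]–[8].

## APPENDIX

We record two facts about one step of the algorithm, derive the decrease of the potential, and then sum. Step $T+1$ uses only $L_T$, so we may include it in the analysis.

*Gradient step.* Let $f$ be $\alpha$-strongly convex and $l$-smooth on a convex set $\mathcal D$ with nonempty interior. Let $y^*$ minimize $f$ over a closed convex set $\mathcal S\subseteq\mathcal D$, and let $0<\gamma\le2/(l+\alpha)$. Then

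$$\|\Pi_{\mathcal S}(y-\gamma\nabla f(y))-y^*\|\le(1-\alpha\gamma)\|y-y^*\|\qquad\text{for all } y\in\mathcal D. \tag{11}$$

This is the textbook estimate [14, Theorem 2.2.14]; we recall why it does not require $y\in\mathcal S$. For $f\in C^2$, the map $y\mapsto y-\gamma\nabla f(y)$ has a symmetric Jacobian with eigenvalues in $[1-l\gamma,1-\alpha\gamma]$, so it is $(1-\alpha\gamma)$-Lipschitz. Mollification extends this to general $f$ in the interior of $\mathcal D$, and continuity extends it to all of $\mathcal D$. Now (11) follows because $\Pi_{\mathcal S}$ is nonexpansive and $y^*=\Pi_{\mathcal S}(y^*-\gamma\nabla f(y^*))$.

*Plan update and feasibility.* Let $z_t^{(1)},\dots,z_t^{(\mu)}$ be the pairs and $p_t$ the endpoint of $\hat{\mathbf u}_t$ applied from $x_t$. In particular, $z_t^{(1)}=(x_t,u_t)$.

Suppose that $\hat{\mathbf u}_t$ is feasible from $x_t$, as it is for $t=0$. Then $x_{t+1}\in\mathcal X$, so step $t+1$ is well defined. From $x_{t+1}$, the plan $\hat{\mathbf v}_{t+1}$ follows the old plan to $p_t$ and then applies $v_{t+1}$. Its pairs and endpoint are thus

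$$\big(s^{(1)},\dots,s^{(\mu)}\big)=\big(z_t^{(2)},\dots,z_t^{(\mu)},(p_t,v_{t+1})\big)\in\mathcal Z^\mu,\qquad \hat x_{t+1+\mu}=Ap_t+Bv_{t+1}. \tag{12}$$

Since pairs and endpoints are affine in the plan, (8) gives

$$z_{t+1}^{(k)}\in(1-\alpha_{t+1})s^{(k)}+\alpha_{t+1}\mathcal Z\subseteq\mathcal Z,\qquad p_{t+1}=x^\pi_{t+1+\mu}\in\mathcal X. \tag{13}$$

For the endpoint, note that the point in (7) equals $\hat x+(x^\pi-\hat x)/\alpha$, with time indices omitted. If $d_{t+1}=0$, then (13) is immediate. Hence $\hat{\mathbf u}_{t+1}$ is feasible from $x_{t+1}$. By induction, all plans are feasible, and (12) and (13) hold for $t=0,\dots,T$.

Now define the norm $|(x,u)|=L_x\|x\|+L_u\|u\|$, in which $\mathcal Z$ has diameter $D$. For $\zeta=(\theta,\eta)$ and $a,b$ from (9), let

$$V_t(\zeta)=\sum_{k=1}^{\mu}\big|z_t^{(k)}-\zeta\big|+a\|p_t-\theta\|+b\|v_t-\eta\|.$$

**Lemma 9.** *Under the hypotheses of Theorem 7, for $t=0,\dots,T$,*

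$$V_{t+1}(\zeta_t)\le V_t(\zeta_t)-\big|(x_t,u_t)-\zeta_t\big|.$$

*Proof.* Put $e=\|p_t-\theta_t\|$, $h=\|v_t-\eta_t\|$ and $q=\|\hat x_{t+1+\mu}-\theta_t\|$. Since $\theta_t\in\bar{\mathcal X}$, it also minimizes $f_t^x$ over $\bar{\mathcal X}$. Apply (11) to (3) and (5), and subtract $\theta_t=A\theta_t+B\eta_t$ from the endpoint in (12). This gives

$$\|v_{t+1}-\eta_t\|\le\kappa_uh,\qquad \|p_{t+1}-\theta_t\|\le\kappa_xq,\qquad q\le\|A\|e+\kappa_u\|B\|h. \tag{14}$$

By (6) and the triangle inequality, $\delta\alpha_{t+1}\le d_{t+1}\le(1+\kappa_x)q$. Thus (13) yields

$$\sum_{k=1}^\mu\big|z_{t+1}^{(k)}-s^{(k)}\big|\le\mu D\alpha_{t+1}\le cq. \tag{15}$$

Write $W=\sum_{k=2}^\mu|z_t^{(k)}-\zeta_t|$. By (12) and (14), $\sum_{k=1}^\mu|s^{(k)}-\zeta_t|\le W+L_xe+\kappa_uL_uh$. Adding (15) and the two terminal terms, and using (14) again, we obtain

$$
\begin{aligned}
V_{t+1}(\zeta_t)&\le W+L_xe+\kappa_u(L_u+b)h+(c+\kappa_xa)q\\
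&\le W+\big[L_x+(c+\kappa_xa)\|A\|\big]e+\kappa_u\big[L_u+b+(c+\kappa_xa)\|B\|\big]h.
\end{aligned}
$$

By (9), the coefficients of $e$ and $h$ equal $a$ and $b$. The right-hand side is therefore $W+ae+bh=V_t(\zeta_t)-|z_t^{(1)}-\zeta_t|$. ∎

*Proof of Theorem 7.* We have shown that every step is well defined and that $(x_t,u_t)=z_t^{(1)}\in\mathcal Z$. Since $\zeta_t$ minimizes $L_t$ over $\mathcal Z$, we have $L_t(x_t^*,u_t^*)\ge L_t(\zeta_t)$. Lipschitz continuity, Lemma 9, and the triangle inequality in each term of $V_t$ then give, in this order,

$$
\begin{aligned}
L_t(x_t,u_t)-L_t(x_t^*,u_t^*)&\le\big|(x_t,u_t)-\zeta_t\big|\\
&\le V_t(\zeta_t)-V_{t+1}(\zeta_t)\\
&\le V_t(\zeta_{t-1})-V_{t+1}(\zeta_t)+C_\theta\|\theta_t-\theta_{t-1}\|+C_\eta\|\eta_t-\eta_{t-1}\|,
\end{aligned}
$$

with $C_\theta,C_\eta$ from (10). Summed over $t=0,\dots,T$, the potentials telescope to $V_0(\zeta_{-1})-V_{T+1}(\zeta_T)$. This is at most $\mu D=C_0$, because $V_{T+1}\ge0$ and $\zeta_{-1}=(p_0,v_0)\in\mathcal Z$. ∎
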